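\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tbar}{\bar{\tau}}
\newcommand{\pbar}{\bar{p}}

\title[Execution Time of Locally Synchronous Algorithms]{Execution Time of Locally Synchronous Decentralized Algorithms with Heterogeneous Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the time $T$ taken by a decentralized algorithm whose pairwise updates only wait for the earlier updates of their two nodes, when delays are random and differ between edges. For every schedule on every graph, we give a deterministic recursion whose output $W$ satisfies $W \leq \E[T] \leq 2W$. This holds for independent delays in the Bondesson class, which contains the constant, shifted exponential, gamma, Pareto and lognormal laws, and the factor $2$ is sharp. To the best of our knowledge, it is the first deterministic constant-factor estimate of the expected longest path that covers all acyclic graphs and these laws. For random schedules, such as that of ESDACD \citep{hbm2018}, the recursion gives the time per iteration up to constants when degrees are bounded and sampling probabilities are comparable. For arbitrary probabilities and arbitrary delay laws, we give a formula in terms of rumor spreading that is tight up to a factor $O(\log n\,\log(n/p_{\min}))$. We deduce that tuning ESDACD can improve on the rate of its synchronous counterpart by a polynomial factor, and that every schedule with independently sampled edges can be polynomially slower than a deterministic one.
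\end{abstract}

\section{Introduction}

Large learning problems are often split over the nodes of a network, which minimize a sum of local functions by exchanging messages with their neighbors \citep{boyd2006,scaman2017}. Convergence theorems for these methods count iterations. This count is easily turned into a running time if all nodes wait for each other at every iteration, but then the slowest link sets the pace. A common remedy is \emph{local synchrony}: updates are listed in a schedule, and each one starts as soon as its two nodes have finished their earlier updates. The iterates are those of a sequential execution, so the convergence theorem still holds and the whole difficulty moves to the running time.

\citet{hbm2018} introduced ESDACD, an accelerated algorithm that is executed in this way on a schedule of independently sampled edges. They proved that an iteration takes time $O(\pbar\,\tau_{\max})$ on average, where $\tau_{\max}$ is the largest delay and $\pbar$ the largest probability that a given node takes part in an update. This is enough to match the synchronous algorithm SSDA \citep{scaman2017} on homogeneous networks, and a similar bound underlies ADFS \citep{hbm2019}. Yet, the purpose of local synchrony is to cope with stragglers. The bound charges every update the largest delay and says nothing when delays are unbounded, so the advantage of ESDACD in heterogeneous networks was only observed experimentally. Guarantees in terms of local delays were later obtained for algorithms that do not follow a schedule \citep{ehm2020,ehm2021}.

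The execution time of a schedule is the length of a longest path with random weights, and the time per iteration is a max-plus Lyapunov exponent \citep{baccelli1992}. The expected longest path is the basic quantity of stochastic project networks. It is \#P-hard to compute for discrete laws \citep{hagstrom1988}, and the classical recursion of \citet{fulkerson1962} only bounds it from below. Sharp estimates are known for identically distributed weights on lattices. After \citet{martin2002} and \citet{ggn2024}, \citet{bsv2026a,bsv2026b} determined the growth of last passage times on $\mathbb{Z}^d$ up to constants, for all laws. On other graphs, \citet{zeng2018} give a necessary condition and a sufficient condition for bounded time per round under identically distributed heavy tails. Suprema of sums of independent variables also have abstract characterizations up to constants \citep{talagrand1994,parkpham2024}, through partitions or coverings of the exponentially large set of paths.

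In this paper, we determine the expected execution time of any schedule on any graph within a factor $2$, for a class of laws that includes the usual models of stragglers and may differ from one edge to another. The estimate is computed by the algorithm of \citet{floyd1962} with two changes. Maxima are replaced by expected maxima, as in Fulkerson's recursion, and delays are cut into exponential stages that are processed by increasing \emph{scale}, regardless of their position in the schedule. The upper bound uses one exponential moment per scale, an idea that goes back to the generalized random energy model \citep{derrida1985}. The lower bound can be read as the value of an online rule that decides on large values first, a principle also used by \citet{rubinstein2026}. For general laws, online rules lose a factor of order $\log n/\log\log n$, already on parallel paths \citep{babaioff2007}. Our point is that the two bounds meet for exponential stages.

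We then turn to random schedules. When sampling probabilities are very unequal, the schedule itself has a random geometry, through which a slow update delays distant nodes. We show that the time per iteration is given, up to two logarithmic factors and with no assumption on the graph, the probabilities or the delay laws, by the number of slow updates that a rumor can visit on a \emph{round trip} from one node. The proof rests on a second moment inequality for rumor spreading. It is related to the tree-graph inequalities of \citet{aizenman1984} and to the martingale bounds of \citet{aldous2016}. This formula shows both what tuning ESDACD can achieve and what it cannot.

\section{Model}

The network is a connected graph $(V,E)$ with $n \geq 2$ nodes and maximum degree $d_{\max}$. A \emph{schedule} is a finite sequence of edges, whose terms are called updates. An update of edge $e$ occupies both of its nodes for a random time distributed as $\tau_e \geq 0$, which accounts for communication and computation. These delays are independent of each other and of the schedule, and have finite means. Each update starts when all earlier updates that share a node with it have ended.

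We write $a \prec b$ if there is a sequence of updates from $a$ to $b$, in the order of the schedule, in which consecutive updates share a node. A \emph{chain} is a totally ordered set of updates, and its weight is the sum of its delays. The execution time is
\begin{equation}\label{eq:T}
T = \text{largest weight of a chain}.
\end{equation}

In a \emph{random schedule}, edges are drawn independently with probabilities $p_e > 0$. We denote $p_{\min} = \min_e p_e$ and $\pbar = \max_y \sum_{e \ni y} p_e$. The time $T(k)$ taken by $k$ iterations is subadditive, so the theorem of \citet{kingman1973} gives
\begin{equation}\label{eq:kingman}
\tbar = \inf_k \frac{\E[T(k)]}{k} = \lim_{k \to \infty} \frac{T(k)}{k} \quad \text{almost surely}.
\end{equation}
An algorithm of rate $\theta$ per iteration thus has rate $\theta/\tbar$ per unit of time. It is convenient to generate the schedule with independent Poisson clocks of rates $p_e$. Since $\sum_e p_e = 1$, clock time counts iterations on average and $\tbar$ is unchanged. Throughout the paper, $c$ and $C$ are positive universal constants whose values may change.

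\section{Algorithm}

In this section, the schedule is fixed. We only use Equation~\eqref{eq:T}, so all results hold for independent weights on any finite partial order, that is, for longest paths in any acyclic graph.

\subsection{Problem derivation}

A \emph{random stage} of probability $\alpha \in (0,1]$ and scale $w > 0$ is a variable that is exponential with mean $w$ with probability $\alpha$, and is zero otherwise. We first assume that each delay is the sum of a nonnegative constant and of finitely many independent random stages. We replace each update by a series made of its constant stage and its random stages, which does not change $T$. Finally, we add a least element $\bot$ and a greatest element $\top$.

Suppose that $W(a,b)$ estimates the weight of the best chain strictly between $a$ and $b$, and that a random stage $i$ with $a \prec i \prec b$ has been counted as zero so far. Its \emph{slack} is $s = W(a,b) - W(a,i) - W(i,b)$. If $s \geq 0$, then restoring its delay $X_i$ should add
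\begin{equation}\label{eq:gain}
\E[(X_i - s)^+] = \alpha_i w_i e^{-s/w_i}
\end{equation}
to $W(a,b)$. This reasoning ignores the fluctuations of the stages that were already restored. We restore small scales first, so that these fluctuations are no larger in scale than those of $X_i$.

\subsection{Formal algorithm}

Algorithm~\ref{algo} applies this rule to all pairs. It uses $O(N^3)$ arithmetic operations and exponentials for $N$ stages.

\begin{algorithm}
\caption{Expected execution time of a schedule}
\label{algo}
\begin{algorithmic}
\STATE For all $a \prec b$, set $W(a,b)$ to the largest sum of constant stages on a chain strictly between $a$ and $b$
\FOR{each random stage $i$, by nondecreasing scale $w_i$}
\FOR{all $a,b$ such that $a \prec i \prec b$}
\STATE $W(a,b) \leftarrow W(a,b) + \alpha_i w_i \exp\big(-[W(a,b) - W(a,i) - W(i,b)]/w_i\big)$
\ENDFOR
\ENDFOR
\STATE \textbf{return} $W = W(\bot,\top)$
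\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
For every schedule, the output of Algorithm~\ref{algo} satisfies
\begin{equation}\label{eq:two}
W \leq \E[T] \leq 2W,
\end{equation}
and the factor $2$ cannot be replaced by a smaller constant. If $w_{\max}$ is the largest scale, then $\Prob(T \geq 2W + 2uw_{\max}) \leq e^{-u}$ for all $u \geq 0$.
\end{theorem}

The factor does not depend on the graph, on the length of the schedule or on the number of scales. The last point matters because the contributions of different scales neither add up nor reduce to the largest one. For instance, with weights of tail $x^{-2}$ on a square of side $n$, each of the $\log n$ dyadic scales contributes an order $n$ by itself, and together they give an order $n(\log n)^{3/4}$ \citep{ggn2024,bsv2026b}.

\begin{proof}
The lower bound follows from Jensen's inequality. For the upper bound, we show that $\E[e^{T/2w}] \leq e^{W/w}$ holds for all pairs whenever $w$ is at least the largest scale restored so far. This property survives the addition of a stage of scale $w$, and it survives increasing $w$. The details are in Appendix~\ref{app:two}.
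\end{proof}

\subsection{General delays}

A law with finite mean belongs to the \emph{Bondesson class} if, for some finite measure $\eta$ on $[0,\infty)$,
\begin{equation}\label{eq:bondesson}
-\log \E[e^{-zX}] = \int \frac{z}{1+zw}\,\eta(dw) \qquad \text{for all } z \geq 0.
\end{equation}
This class is closed under independent sums. It contains the constants, all mixtures of exponential laws, the gamma, Pareto and lognormal laws, and the Weibull laws of shape at most $1$ \citep{bondesson1992}. The total mass of $\eta$ is $\E[X]$, and $\eta$ describes how this mean is divided between scales.

To apply Algorithm~\ref{algo}, approximate $\eta$ weakly by finitely supported measures of the same mass. An atom at $0$ is a constant. An atom of mass $a$ at $w > 0$ is a compound Poisson law, which is the limit as $M \to \infty$ of the sum of $M$ stages of scale $w$ and probability $a/(wM)$. We thus obtain sums of stages that converge in law to $X$ and have the same mean. We define $W$ as the upper limit of the outputs along any such approximation of all delays.

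\begin{corollary}\label{cor:bondesson}
Equation~\eqref{eq:two} holds whenever all delays belong to the Bondesson class.
\end{corollary}

\begin{proof}
Nonnegative variables that converge in law with constant mean can be coupled to converge in $L^1$, and $T$ is $1$-Lipschitz in each delay. Hence $\E[T]$ converges along the approximation.
\end{proof}

Arbitrary laws cost one logarithm. Multiply each of the $k$ delays by an independent exponential variable of mean $1$, which gives laws in the Bondesson class. This does not decrease $\E[T]$, by convexity, and multiplies it by at most $1+\log k$, which bounds the expected largest multiplier.

\section{Performances}

\subsection{Homogeneous sampling}

We first remove the randomness of the schedule by comparing it with an execution in rounds. In round $r$, every edge $e$ is updated, and the update $(e,r)$ waits for the updates $(e',r-1)$ such that $e' \cap e \neq \emptyset$. This is how a synchronous method runs when its global barrier is removed. Let $R$ be the time per round, defined as in Equation~\eqref{eq:kingman}. Let $D$ be the diameter of the line graph, or $1$ if there is a single edge. Let $W_D$ be the value of $W$ for $D$ rounds.

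\begin{theorem}\label{thm:homogeneous}
If all delays belong to the Bondesson class, then on every graph
\begin{equation}\label{eq:rounds}
\frac{W_D}{2D} \leq R \leq \frac{2W_D}{D}.
\end{equation}
For all delay laws and all sampling probabilities,
\begin{equation}\label{eq:transfer}
\frac{p_{\min}}{2\log(4d_{\max})}\,R \;\leq\; \tbar \;\leq\; 2e\,\pbar\,R.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:homogeneous}. If degrees are bounded and probabilities are within a constant factor of each other, then $\tbar$ is of order $W_D/(D|E|)$, however heterogeneous the delays are. Since $R \leq \tau_{\max}$ for bounded delays, Equation~\eqref{eq:transfer} also contains the bound of \citet{hbm2018}. On lattices with identically distributed weights, the formulas of \citet{bsv2026a,bsv2026b} are more explicit than Equation~\eqref{eq:rounds} and cover all laws.

\subsection{Arbitrary sampling}

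Tuning ESDACD means sampling slow edges much less often than fast ones, and the two sides of Equation~\eqref{eq:transfer} are then far apart. To handle this case, start a rumor at node $x$ and transmit it across an edge whenever the clock of this edge rings. Let $G_t(x,y)$ be the probability that it has reached $y$ by clock time $t$. This quantity does not depend on the delays. Let
\[
q_y(\tau) = \sum_{e \ni y} p_e\,\Prob(\tau_e > \tau)
\]
be the frequency at node $y$ of the updates that last more than $\tau$. We define
\begin{equation}\label{eq:psi}
\Psi = \sup_{x \in V,\ t > 0}\ \int_0^\infty \min\Big\{\frac1t,\ \sum_{y \in V} q_y(\tau)\,G_t(x,y)^2\Big\}\,d\tau.
\end{equation}

\begin{theorem}\label{thm:general}
For every graph, all sampling probabilities and all delay laws with finite means,
\begin{equation}
c\,\Psi \;\leq\; \tbar \;\leq\; C \log(n)\,\log(n/p_{\min})\,\Psi.
\end{equation}
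\end{theorem}

The square in Equation~\eqref{eq:psi} represents a round trip. The sum is the frequency of the slow updates that both depend on $x$ and delay $x$, within $t$ iterations each way. The minimum with $1/t$ expresses that such updates may run in parallel, so that only one is counted every $t$ iterations. Letting $t \to 0$ gives the \emph{load} $\max_y \sum_{e \ni y} p_e \E[\tau_e]$, which is the obvious lower bound on $\tbar$. Theorem~\ref{thm:general} states that, up to logarithms, the only obstacle to speed is one node that repeatedly waits for the slowest update on its round trips.

\begin{proof}
The sum in Equation~\eqref{eq:psi} is an expectation, which could be due to rare events. A second moment inequality shows that this does not happen at a suitably chosen node and time, which gives the lower bound. The same inequality shows that, when the sum is small, forcing a rumor through a slow update gains nothing over letting it spread a little longer. Iterating this fact $\log n$ times bounds the spectral radius of the operator that counts chains of slow updates. The complete argument is in Appendix~\ref{app:general}.
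\end{proof}

Some logarithmic loss is unavoidable. On a ring with uniform sampling and delays of tail $\tau^{-2}$, the ratio $\tbar/\Psi$ is at least $c(\log n)^{3/4}/\log\log n$, as shown in Appendix~\ref{app:comparison}.

\subsection{Comparison to SSDA}

Consider the \emph{comb} with $n = 2m \geq 4$ nodes. It consists of a path of $m$ nodes, the spine, and of one pendant edge, a tooth, at each of them. Spine edges have delay $0$ and teeth have delay $1$. This models slow devices attached to a fast backbone. Local functions are $L$-smooth and $\sigma$-strongly convex, and $\kappa = L/\sigma$.

An iteration of SSDA takes time $1$ and the normalized eigengap of the Laplacian is of order $n^{-2}$, so the rate of SSDA with this gossip matrix is of order $1/(n\sqrt{\kappa})$. Theorem~1 of \citet{hbm2018}, with edge weights $\mu_e = p_e$, gives ESDACD a rate per iteration
\begin{equation}\label{eq:theta}
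\theta \geq \sqrt{\lambda_2/(2\kappa)},
\end{equation}
where $\lambda_2$ is the smallest positive eigenvalue of the Laplacian with weights $p_e^2$. We denote by $t_b$ the largest, over pairs of nodes, of the expected number of iterations that a rumor needs to go from one to the other.

\begin{corollary}\label{cor:comb}
On the comb, the following holds.
\begin{enumerate}
\item If $p_e = 1/m$ on the spine and $p_e = 1/m^2$ on the teeth, then the rate of ESDACD per unit of time satisfies $\theta/\tbar \geq c/(\sqrt{n\kappa}\,\log^2 n)$.
\item For all sampling probabilities, $\tbar\,t_b \geq c\sqrt{n}$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:comparison}. The first part improves on the rate of SSDA by a factor $\sqrt{n}/\log^2 n$. It is out of reach of the bound $\tbar = O(\pbar\,\tau_{\max})$, which gives $O(m^{-1})$ for these probabilities. The load is $m^{-2}$, and the true value is $m^{-3/2}$ up to logarithms.

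The second part applies to every algorithm run on a random schedule. By Equation~\eqref{eq:kingman}, executing the $t_b$ iterations needed to carry information across the network takes expected time at least $c\sqrt{n}$. A deterministic schedule informs every node of every other one in time $2$: it updates all teeth, sweeps the spine in both directions, and updates all teeth again. Hence independent sampling has a polynomial cost that no tuning removes. Sampling the spine often moves information quickly, but it also forces the teeth to wait for each other.

\section{Conclusion}

We determined the expected execution time of any locally synchronous schedule within a sharp factor $2$, for delays in the Bondesson class. For random schedules, we determined the time per iteration up to constants under homogeneous sampling with bounded degrees and such delays, and up to two logarithmic factors in full generality. These results turn iteration counts into running times on heterogeneous networks.

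We did not obtain a constant-factor formula for arbitrary delay laws, nor one for arbitrary sampling probabilities that avoids drawing the schedule. We also do not know whether one logarithm suffices in Theorem~\ref{thm:general}. Another natural problem is to compute the probabilities that maximize $\theta/\Psi$ on a given network.

\appendix

\section{Detailed execution time proof}
\label{app:two}

This appendix proves Theorem~\ref{thm:two}. We number the random stages in the order in which they are processed, and write $W_i$ for the table after step $i$. Let $T_i(a,b)$ be the largest weight of a chain strictly between $a$ and $b$ when the random stages after $i$ are set to zero. Then $T_0 = W_0$. If $a \prec i \prec b$, distinguishing the chains that contain $i$ gives
\begin{equation}\label{eq:Trec}
T_i(a,b) = \max\big\{T_{i-1}(a,b),\ T_{i-1}(a,i) + X_i + T_{i-1}(i,b)\big\}.
\end{equation}
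For all other pairs, both $T_i$ and $W_i$ keep their previous values. The three terms of the sum in Equation~\eqref{eq:Trec} are independent, because they depend on disjoint sets of stages. Concatenating chains shows that
\begin{equation}\label{eq:Tsuper}
T_{i-1}(a,i) + T_{i-1}(i,b) \leq T_{i-1}(a,b).
\end{equation}

\begin{lemma}\label{lem:lower}
For all $i$ and all $a \prec j \prec b$, we have $W_i(a,b) \geq W_i(a,j) + W_i(j,b)$. For all $i$ and all $a \prec b$, we have $W_i(a,b) \leq \E[T_i(a,b)]$.
\end{lemma}

\begin{proof}
Both claims hold for $i = 0$. Assume that they hold for $i-1$. Slacks are then nonnegative, so Equation~\eqref{eq:gain} shows that for $a \prec i \prec b$,
\begin{equation}\label{eq:Wrec}
W_i(a,b) = \E\max\big\{W_{i-1}(a,b),\ W_{i-1}(a,i) + X_i + W_{i-1}(i,b)\big\}.
\end{equation}
The second claim follows from Equation~\eqref{eq:Trec} and Jensen's inequality, applied conditionally on $X_i$.

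For the first claim, suppose that $a \prec i \prec j$. Then $W_i(j,b) = W_{i-1}(j,b)$. We add this number to both arguments of the maximum that defines $W_i(a,j)$ in Equation~\eqref{eq:Wrec}. By induction, the results are at most the two arguments for $W_i(a,b)$. The case $j \prec i \prec b$ is symmetric. In all other cases, $W(a,j)$ and $W(j,b)$ are unchanged and $W(a,b)$ does not decrease.
\end{proof}

\begin{lemma}\label{lem:upper}
For all $i$, all $a \prec b$ and all $w > 0$ that are at least the scales of the stages $1,\dots,i$,
\[
\E\big[e^{T_i(a,b)/2w}\big] \leq e^{W_i(a,b)/w}.
\]
\end{lemma}

\begin{proof}
The claim holds for $i = 0$ because $T_0 = W_0 \geq 0$. Assume that it holds for $i-1$, and first take $w = w_i$. Only the pairs with $a \prec i \prec b$ need to be checked. Let $A = T_{i-1}(a,b)$ and $B = T_{i-1}(a,i) + T_{i-1}(i,b)$. Since $B \leq A$ by Equation~\eqref{eq:Tsuper},
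\[
e^{\max\{A,\,B+X_i\}/2w} \leq e^{A/2w} + \big(e^{X_i/2w} - 1\big)e^{B/2w}.
\]
We have $\E[e^{X_i/2w}] - 1 = \alpha_i$. Let $s$ be the slack of $i$ for the pair $(a,b)$. Independence and the induction hypothesis give
\begin{align*}
\E\big[e^{T_i(a,b)/2w}\big]
&\leq e^{W_{i-1}(a,b)/w} + \alpha_i\,e^{[W_{i-1}(a,i) + W_{i-1}(i,b)]/w} \\
&= e^{W_{i-1}(a,b)/w}\big(1 + \alpha_i e^{-s/w}\big)
\leq \exp\Big(\frac{W_{i-1}(a,b)}{w} + \alpha_i e^{-s/w}\Big) = e^{W_i(a,b)/w}.
\end{align*}
For $w > w_i$, we apply Jensen's inequality to the concave map $z \mapsto z^{w_i/w}$.
\end{proof}

We apply both lemmas to $(\bot,\top)$ after the last step, with $w = w_{\max}$. Lemma~\ref{lem:lower} gives $W \leq \E[T]$. Lemma~\ref{lem:upper} gives $\E[T] \leq 2W$ by Jensen's inequality, and the tail bound by Markov's inequality.

It remains to show that the factor $2$ is sharp. Consider $m$ disjoint edges, each updated once, whose delays are sums of $M = \lceil \alpha^{-1}\log m\rceil$ stages of probability $\alpha$ and scale $1$. Since $e^{\alpha u} \leq 1 + (e^\alpha - 1)u$ for $u \in [0,1]$,
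\[
e^{W_i(a,b)} \leq e^{W_{i-1}(a,b)} + (e^\alpha - 1)\,e^{W_{i-1}(a,i)}e^{W_{i-1}(i,b)}.
\]
By induction, $e^W$ is at most the sum of $(e^\alpha - 1)^{|S|}$ over all chains $S$ of random stages, including the empty one. Hence $e^W \leq me^{\alpha M}$ and $W \leq 2\log m + 1$.

By Cram\'er's theorem, for $x > 1$, one delay exceeds $x\log m$ with probability $m^{-J_\alpha(x)+o(1)}$, where
\[
J_\alpha(x) = \sup_{0 \leq z < 1}\Big\{zx - \frac1\alpha\log\Big(1 + \frac{\alpha z}{1-z}\Big)\Big\} \xrightarrow[\alpha \to 0]{} \sup_{0 \leq z < 1}\Big\{zx - \frac{z}{1-z}\Big\} = (\sqrt{x}-1)^2.
\]
For $1 < x < 4$ and $\alpha$ small enough, $J_\alpha(x) < 1$. The largest of the $m$ delays then exceeds $x\log m$ with probability tending to $1$, so $\liminf_m \E[T]/W \geq x/2$. \qed

\section{Comparison between random schedules and rounds}
\label{app:homogeneous}

This appendix proves Theorem~\ref{thm:homogeneous}. Let $T^\circ_h$ be the execution time of $h$ rounds, so that $R = \inf_h \E[T^\circ_h]/h$ and $T^\circ_h/h \to R$ almost surely. Corollary~\ref{cor:bondesson} gives $R \leq \E[T^\circ_D]/D \leq 2W_D/D$. Moreover, $(e,r) \prec (e',r')$ whenever $r' - r \geq D$. We can therefore cut the rounds into blocks of length $D$ and concatenate the best chains of every other block. This gives $R \geq \E[T^\circ_D]/(2D) \geq W_D/(2D)$.

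We prove Equation~\eqref{eq:transfer} by embedding each partial order in the other. Both embeddings depend only on the clocks and preserve the edge of each update, so they allow us to couple the delays.

\emph{Upper bound.} The \emph{height} of an update of the random schedule is the largest number of updates in a chain that ends with it. Mapping an update of edge $e$ and height $r$ to $(e,r)$ is injective and preserves the order. The updates made by clock time $t$ thus take at most the time $T^\circ_{H(t)}$, where $H(t)$ is their largest height. The expected number of increasing sequences of $j$ updates in $[0,t]$ in which consecutive updates share a node is at most $(2\pbar)^{j-1}t^j/j!$. Since $j! \geq (j/e)^j$, the Borel--Cantelli lemma gives $\limsup_t H(t)/t \leq 2e\,\pbar$. Hence $\tbar \leq 2e\,\pbar R$.

\emph{Lower bound.} Let $S(e,0) = 0$, and let $S(e,r)$ be the first ring of $e$ after $\max_{e' \cap e \neq \emptyset} S(e',r-1)$. Mapping $(e,r)$ to this ring is injective and preserves the order. If the clocks are revealed in the order of the rounds, each of these waits uses a part of a clock that has not been seen yet. The waiting times are thus independent and exponential with rates $p_e$. The time $S_h = \max_e S(e,h)$ is the largest sum of waiting times along one of at most $|E|(2d_{\max})^h$ paths of $h$ updates. Each waiting time $Z$ satisfies $\E[e^{p_{\min}Z/2}] \leq 2$, so
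\[
\Prob(S_h \geq ah) \leq |E|\big(4d_{\max}e^{-ap_{\min}/2}\big)^h.
\]
Hence $\limsup_h S_h/h \leq 2\log(4d_{\max})/p_{\min}$ almost surely. The updates made by clock time $S_h$ take at least the time $T^\circ_h$, which concludes the proof. \qed

\section{Detailed time per iteration proof}
\label{app:general}

This appendix proves Theorem~\ref{thm:general}. Let $I_t^x$ be the set reached at time $t$ by a rumor started at $x$. Poisson clocks are invariant under time reversal, so the set of nodes whose rumor would reach $z$ during an interval of length $t$ has the law of $I_t^z$. In particular, $G_t$ is symmetric. If $I^x$ and $\tilde I^z$ are independent rumors started at $x$ and $z$, then
\begin{equation}\label{eq:meet}
\Prob\big(I_s^x \cap \tilde I_{s'}^z \neq \emptyset\big) = G_{s+s'}(x,z).
\end{equation}

\subsection{Second moment estimates}

We fix weights $q_y \geq 0$, write $Q$ for the corresponding diagonal matrix, and fix two nodes $x$ and $z$. We define
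\[
Y(s,s') = \sum_{y \in I_s^x \cap \tilde I_{s'}^z} q_y, \qquad M(s,s') = \E[Y(s,s')] = (G_sQG_{s'})(x,z),
\]
\[
f(s) = \max_{v \in V}\Big(\sum_y q_y\,G_s(v,y)^2\Big)^{1/2}, \qquad F(s) = \int_0^s f(u)\,du.
\]
All these quantities are nondecreasing in time, and $M(s,s') \leq f(s)f(s')$.

\begin{lemma}\label{lem:second}
For all $s,s' \geq 0$ and $\delta > 0$,
\[
\E[Y(s,s')^2] \leq \delta^{-2}F(s+\delta)\,F(s'+\delta)\,M(s+\delta,s'+\delta).
\]
\end{lemma}

\begin{proof}
The rumor is a Markov chain on subsets of $V$. Let $P_s$ be its semigroup and $\mathcal{L} = \sum_v r_v\nabla_v$ its generator, where $r_v(I)$ is the total rate of the edges between $I$ and $v$, and $\nabla_v\varphi(I) = \varphi(I \cup \{v\}) - \varphi(I)$. Let $\varphi_y(I)$ be the indicator of $y \in I$. Differentiating $u \mapsto P_{s-u}(P_u\varphi_y \cdot P_u\varphi_{y'})$ gives
\[
P_s(\varphi_y\varphi_{y'}) = P_s\varphi_y \cdot P_s\varphi_{y'} + \int_0^s P_{s-u}\Big(\sum_v r_v\,\nabla_vP_u\varphi_y \cdot \nabla_vP_u\varphi_{y'}\Big)\,du.
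\]
The rumor started from a union is the union of the rumors, so $0 \leq \nabla_vP_u\varphi_{y'} \leq G_u(v,y')$. Evaluating at $\{x\}$, we obtain
\[
\Prob(y,y' \in I_s^x) \leq G_s(x,y)\,G_s(x,y') + \int_0^s \sum_v a_u(v)\,G_u(v,y')\,du,
\]
where $a_u(v) = P_{s-u}(r_v\nabla_vP_u\varphi_y)(\{x\}) \geq 0$ does not depend on $y'$. For every $u$,
\[
\sum_v a_u(v) = P_{s-u}\mathcal{L}P_u\varphi_y(\{x\}) = \partial_sG_s(x,y).
\]
By the triangle inequality, the norm in $\ell^2(q)$ of $y' \mapsto \Prob(y,y' \in I_s^x)$ is therefore at most
\[
f(s)\,G_s(x,y) + F(s)\,\partial_sG_s(x,y) = \partial_s\big[F(s)G_s(x,y)\big].
\]
The same bound holds for $\tilde I^z_{s'}$. The Cauchy--Schwarz inequality in $y'$ gives
\begin{align*}
\E[Y(s,s')^2] &= \sum_{y,y'} q_yq_{y'}\,\Prob(y,y' \in I_s^x)\,\Prob(y,y' \in \tilde I_{s'}^z) \\
&\leq \sum_y q_y\,\partial_s\big[F(s)G_s(x,y)\big]\,\partial_{s'}\big[F(s')G_{s'}(z,y)\big].
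\end{align*}
We integrate this inequality over $[0,s+\delta] \times [0,s'+\delta]$. The right-hand side gives $F(s+\delta)F(s'+\delta)M(s+\delta,s'+\delta)$. The left-hand side gives at least $\delta^2\,\E[Y(s,s')^2]$, by monotonicity.
\end{proof}

Lemma~\ref{lem:second} involves the mean at a later time, which may be much larger. The next two lemmas deal with this difficulty by two classical devices from elliptic regularity: iterating over a converging sequence of times, and maximizing against a cutoff.

\begin{lemma}\label{lem:small}
Let $b,\delta > 0$. Assume that $f(t)^2 \leq b$ and $\max(s,s') + \delta \leq t$, and let $Y^+ = Y(s+\delta,s'+\delta)$. Then
\[
M(s,s') \leq 20\,b\,\frac{(s+\delta)(s'+\delta)}{\delta^2}\ \E\Big[\frac{Y^+}{b+Y^+}\Big].
\]
\end{lemma}

\begin{proof}
Let $h$ be the last expectation and $K = b(s+\delta)(s'+\delta)/\delta^2 \geq b$. If $h = 0$, there is nothing to prove. Otherwise, let $\delta_j = \delta(1-2^{-j})$, $Y_j = Y(s+\delta_j,s'+\delta_j)$ and $M_j = \E[Y_j]$. Since $F(u) \leq u\sqrt{b}$ for $u \leq t$, Lemma~\ref{lem:second} with step $\delta 2^{-j-1}$ gives $\E[Y_j^2] \leq 4^{j+1}KM_{j+1}$. By the Cauchy--Schwarz inequality,
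\[
M_j^2 \leq \E\Big[\frac{Y_j}{b+Y_j}\Big]\,\E\big[Y_j(b+Y_j)\big] \leq 5 \cdot 4^j\,hK\,M_{j+1}.
\]
The bounded sequence $\xi_j = M_j/(5hK)$ thus satisfies $\xi_j^2 \leq 4^j\xi_{j+1}$. Iterating gives $\xi_0 \leq \prod_{j \geq 0}4^{j2^{-j-1}} = 4$.
\end{proof}

\begin{lemma}\label{lem:large}
For every $t > 0$, there is a node $x$ such that, with $z = x$,
\[
\Prob\big(Y(2t,2t) \geq f(t)^2/32\big) \geq 2^{-10}.
\]
\end{lemma}

\begin{proof}
We may assume that $f(t) > 0$. Let $s \in [0,2t)$ maximize $(2t-s)^2f(s)$, and let $\delta = (2t-s)/2$. Comparing with time $t$ gives $f(s) \geq f(t)/4$. For $u \leq s+\delta$, we have $f(u) \leq 4\delta^2f(s)/(2t-u)^2$. Hence $f(s+\delta) \leq 4f(s)$ and $F(s+\delta) \leq 4\delta f(s)$.

Let $x = z$ attain the maximum that defines $f(s)$, so that $\E[Y(s,s)] = f(s)^2$. Lemma~\ref{lem:second} gives $\E[Y(s,s)^2] \leq 16f(s)^2f(s+\delta)^2 \leq 256f(s)^4$. By the Paley--Zygmund inequality, $Y(s,s) \geq f(s)^2/2$ with probability at least $2^{-10}$. We conclude because $Y(2t,2t) \geq Y(s,s)$.
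\end{proof}

From now on, we write $Y_\tau$ and $f_\tau$ for the quantities associated with the weights $q_y(\tau)$. They are nonincreasing in $\tau$, and so is $B_x(t,\tau) = \sum_y q_y(\tau)G_t(x,y)^2$.

\subsection{Lower bound}

We first show that for all $x = z$ and all $t > 0$,
\begin{equation}\label{eq:roundtrip}
\tbar \geq \frac19\int_0^\infty \E\min\{1/t,\ Y_\tau(t,t)\}\,d\tau.
\end{equation}
Cut clock time into blocks of length $3t$. In each block, consider the nodes that are reached from $x$ during the first third and that reach $x$ during the last third. Among the updates of the middle third that involve such a node, select the slowest, if there is one. Updates selected in different blocks are linked through $x$, so they form a chain. Given the first and last thirds, the selected delay exceeds $\tau$ with probability at least $1 - e^{-tY_\tau(t,t)/2} \geq \min\{1,tY_\tau(t,t)\}/3$. The law of large numbers over the blocks gives Equation~\eqref{eq:roundtrip}.

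Now fix $x$ and $t$. Let $\tau_0$ be the supremum of the $\tau \geq 0$ such that $f_\tau(2t)^2 > 1/t$, or $0$ if there is none. For $\tau < \tau_0$, Lemma~\ref{lem:large} provides a node at which $Y_\tau(4t,4t) \geq 1/(32t)$ with probability at least $2^{-10}$. The same holds for all smaller thresholds, so Equation~\eqref{eq:roundtrip} at this node and at time $4t$ gives $\tbar \geq c\tau/t$. Hence $\tau_0/t \leq C\tbar$.

For $\tau > \tau_0$, Lemma~\ref{lem:small} with $z = x$, $b = 1/t$ and $s = s' = \delta = t$ gives
\[
B_x(t,\tau) \leq 80\,\E\min\{1/t,\ Y_\tau(2t,2t)\}.
\]
Equation~\eqref{eq:roundtrip} at time $2t$ then gives $\int_{\tau_0}^\infty B_x(t,\tau)\,d\tau \leq C\tbar$. Adding the two estimates proves that $\Psi \leq C\tbar$.

\subsection{Upper bound}

Call an update \emph{marked} if its delay exceeds $\tau$. Marked updates of edge $e$ occur at rate $q_e(\tau) = p_e\Prob(\tau_e > \tau)$. Let $K_\tau(H)$ be the largest number of marked updates in a chain during clock times $[0,H]$, and let $\lambda(\tau) = \limsup_{H \to \infty}\E[K_\tau(H)]/H$. The weight of any chain is at most $\int_0^\infty K_\tau(H)\,d\tau$. Moreover, $\E[K_\tau(H)]/H \leq \sum_e q_e(\tau)$, which is integrable in $\tau$. By Fatou's lemma and dominated convergence,
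\begin{equation}\label{eq:layers}
\tbar \leq \int_0^\infty \lambda(\tau)\,d\tau, \qquad \lambda(\tau) \leq \sum_e q_e(\tau) \leq 1.
\end{equation}

\begin{lemma}\label{lem:level}
If $f_\tau(t)^2 \leq 1/t$, then $\lambda(\tau) \leq C\log(n)/t$.
\end{lemma}

\begin{proof}
We drop $\tau$ from the notation. Let $N(s)$ be the operator norm of the symmetric matrix $Q^{1/2}G_sQ^{1/2}$. It equals the spectral radius of $G_sQ$, and it is nondecreasing because the entries are nonnegative and nondecreasing.

Let $s > 0$ and $s' \geq 0$ satisfy $\max(s,s') + s \leq t$. We apply Lemma~\ref{lem:small} with $b = 1/t$ and $\delta = s$. By Equation~\eqref{eq:meet}, the expectation in this lemma is at most $G_{s'+3s}(x,z)$. Therefore, entry by entry,
\[
G_s\,Q\,G_{s'} \leq \frac{40}{s}\,G_{s'+3s}.
\]
Starting from the identity matrix $G_0$ and iterating, we obtain $(G_sQ)^j \leq (40/s)^jG_{3js}$ whenever $3js \leq t$. The entries of $G_{3js}$ are at most $1$, so its spectral radius is at most $n$. For $s \leq t/3$, we take $j = \lfloor t/(3s)\rfloor \geq t/(6s)$ and get
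\[
N(s) \leq \frac{40}{s}\,n^{6s/t}.
\]
For $s > t/3$, we use $q_y \leq f(t)^2 \leq 1/t$, which gives $N(s) \leq n/t \leq n^{6s/t}/t$. Let $s_0 = t/(6\log n) \leq t/3$. These two bounds, and $N(s) \leq N(s_0)$ for $s \leq s_0$, give $N(s) \leq (C/s_0)e^{s/s_0}$ for all $s$. We can thus choose $\rho = C/s_0$ such that
\begin{equation}\label{eq:rho}
2\int_0^\infty e^{-\rho s}N(s)\,ds \leq e^{-1}.
\end{equation}

We now count chains of marked updates. An update of $e$ precedes an update of $e'$ that occurs $s$ later only if a rumor goes from a node of $e$ to a node of $e'$ in between. This has probability at most $\sum_{y \in e,\,y' \in e'}G_s(y,y')$, and such events are independent on disjoint intervals. Let $J$ be the matrix with entries $J_{e,y} = \sqrt{q_e}$ if $y \in e$ and $0$ otherwise. Let $g$ be the vector with entries $\sqrt{q_e}$, and let $\hat G = \int_0^\infty e^{-\rho s}G_s\,ds$. We integrate over the times of the marked updates (the Mecke formula), and use that their gaps add up to at most $H$. The expected number of chains of $j$ marked updates in $[0,H]$ is then at most
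\[
He^{\rho H}\,g^\top(J\hat GJ^\top)^{j-1}g.
\]
For every vector $\varphi$, we have $\|J\varphi\|^2 \leq 2\|Q^{1/2}\varphi\|^2$, so $J = UQ^{1/2}$ for some $U$ with $\|U\|^2 \leq 2$. By Equation~\eqref{eq:rho}, $\|J\hat GJ^\top\| \leq e^{-1}$. Since $\|g\| \leq 1$, we obtain $\Prob(K(H) \geq j) \leq He^{\rho H - j + 1}$. Hence $\E[K(H)] \leq \rho H + O(\log H)$ and $\lambda \leq \rho$.
\end{proof}

We may assume that $\Psi > 0$, since otherwise all delays vanish. For $\tau > 0$, let $t_\tau = \tau/(2\Psi)$. Since $B_x$ is nonincreasing in its second argument, $\tau\min\{1/t_\tau,\ B_x(t_\tau,\tau)\} \leq \Psi$. As $\tau/t_\tau > \Psi$, this forces
\begin{equation}\label{eq:hyp}
B_x(t_\tau,\tau) \leq \Psi/\tau = 1/(2t_\tau) \qquad \text{for all } x.
\end{equation}
Lemma~\ref{lem:level} then gives $\lambda(\tau) \leq C\Psi\log(n)/\tau$.

Let $t^* = 2n/p_{\min}$ and $\tau^* = 2\Psi t^*$. A rumor reaches any given node in expected time at most $n/p_{\min}$, so all entries of $G_{t^*}$ are at least $1/2$. For $\tau \geq \tau^*$, we have $t^* \leq t_\tau$, and Equation~\eqref{eq:hyp} gives $B_x(t^*,\tau) \leq 1/t^*$. Therefore,
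\[
\Psi \geq \int_{\tau^*}^\infty B_x(t^*,\tau)\,d\tau \geq \frac12\int_{\tau^*}^\infty\sum_e q_e(\tau)\,d\tau \geq \frac12\int_{\tau^*}^\infty\lambda(\tau)\,d\tau.
\]
Splitting the integral in Equation~\eqref{eq:layers} at $\Psi$ and $\tau^*$ finally gives
\[
\tbar \leq \Psi + C\Psi\log(n)\log(2t^*) + 2\Psi,
\]
which proves Theorem~\ref{thm:general}. \qed

\section{Examples}
\label{app:comparison}

\subsection{The ring}

Let $p_e = 1/n$ and $\Prob(\tau_e > \tau) = \min\{1,\tau^{-2}\}$. We have $\sum_y G_t(x,y)^2 \leq \E|I_t^x| \leq 1 + 2t/n$. With $t = nu$, the integrand in Equation~\eqref{eq:psi} is thus at most
\[
n^{-1}\min\big\{1/u,\ 2(1+2u)\min\{1,\tau^{-2}\}\big\}.
\]
Its integral is at most $12/n$ for $u \leq 1$, and at most $2\sqrt6/n$ for $u \geq 1$. Hence $\Psi \leq 12/n$.

Let $k = \lfloor (D-1)/2\rfloor$. The map that sends $(i,j) \in \{0,\dots,k\}^2$ to the update of edge $i-j \bmod n$ in round $i+j+1$ is injective, and it sends up-right paths to chains within $D$ rounds. By Theorem~1 of \citet{ggn2024}, for independent weights with this tail, the best up-right path has weight at least $ck(\log k)^{3/4}/\log\log k$ with probability tending to $1$. Appendix~\ref{app:homogeneous} shows that $R \geq \E[T^\circ_D]/(2D)$ for all laws. Equation~\eqref{eq:transfer} then gives $\tbar \geq c\,n^{-1}(\log n)^{3/4}/\log\log n$ for large $n$.

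\subsection{The comb}

We now prove Corollary~\ref{cor:comb}, starting with the first part. For every node, $q_y(\tau) = m^{-2}$ if $\tau < 1$, and $q_y(\tau) = 0$ otherwise. A rumor progresses at rate $1/m$ in each direction of the spine, so $\E|I_t^x| \leq 2(1+2t/m)$. Separating the cases $t \leq m^{3/2}$ and $t \geq m^{3/2}$ gives
\[
\Psi \leq \sup_t\min\big\{1/t,\ 2m^{-2}(1+2t/m)\big\} \leq 6m^{-3/2}.
\]
By Theorem~\ref{thm:general}, $\tbar \leq Cm^{-3/2}\log^2 n$.

For $\varphi \in \mathbb{R}^V$, let $S$ and $S'$ be the sums of the squared differences of $\varphi$ over the spine edges and over the teeth. Let $\bar\varphi$ be the mean of $\varphi$ on the spine. Each spine node satisfies $(\varphi_y - \bar\varphi)^2 \leq mS$, so
\[
\sum_{y \in V}(\varphi_y - \bar\varphi)^2 \leq 3m^2S + 2S' \leq 3m^4\,\big(m^{-2}S + m^{-4}S'\big).
\]
The last bracket is the Laplacian form with weights $p_e^2$, so $\lambda_2 \geq 1/(3m^4)$. Equation~\eqref{eq:theta} gives $\theta \geq 1/(m^2\sqrt{6\kappa})$, and the first part follows.

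For the second part, note that on a tree, the expected passage time between two nodes is the sum of the $1/p_e$ along the path that joins them. Hence $p_e \geq 1/t_b$ on every tooth, and the sum of the $1/p_e$ along the spine is at most $t_b$. Let $k = \lfloor\sqrt{m}\rfloor$. The spine contains $k$ disjoint segments of $k$ nodes, and on one of them the sum of the $1/p_e$ is at most $t_b/k$. Let $t = 2t_b/k$. By Markov's inequality, $G_t(x,y) \geq 1/2$ for all $x$ and $y$ in this segment. For such an $x$ and for $\tau < 1$, we obtain $B_x(t,\tau) \geq k/(4t_b) = 1/(2t)$. Hence $\Psi \geq k/(4t_b)$, and Theorem~\ref{thm:general} gives $\tbar\,t_b \geq c\sqrt{n}$. \qed

\end{document}
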